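\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\begin{document}

\title{On Discrete Age of Information With Renewal Arrivals: Short Proofs by Counting Packets Backward}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang et al.\ \cite{1} determined the probability generating function (PGF) of the stationary discrete age of information (AoI) in two bufferless systems: the preemptive G/G/1/1 queue with positive delivery probability, and the non-preemptive G/Geo/1/1 queue. In both, the interarrival times are i.i.d.\ with finite mean and are independent of the i.i.d.\ service times. Their derivations solve the balance equations of a two-dimensional and a three-dimensional Markov chain. This paper gives short, self-contained proofs of both formulas in the same generality. When packets are counted backward in time, the AoI becomes a stopped sum of independent intervals, and each PGF is obtained by summing a geometric series.
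\end{abstract}

\section{Introduction}

A monitor that tracks a remote source can act only on the last update it has received. Age of information (AoI), the time since that update was generated, is a standard measure of how current the monitor is \cite{2}. Its stationary distribution gives both the average AoI and the probability of missing a freshness deadline. This distribution is harder to find when packet arrivals are not memoryless, because a Markov description must then carry an arrival clock as well as the ages of the packets.

For slotted bufferless systems with an arbitrary interarrival distribution of finite mean, Zhang, Xu, Cao, Xu, Chen, and Lin \cite{1} found the probability generating function (PGF) of the AoI in two cases. Their Theorem 1 treats the preemptive G/G/1/1 queue, and their Theorem 2 treats the non-preemptive G/Geo/1/1 queue. The proofs start from five and eleven families of balance equations, respectively, and solve them through several auxiliary generating functions. Our purpose is to prove the same two theorems more simply. We fix one slot and go back through the packets until we meet one that has been delivered. The intervals crossed on the way are independent, so the PGF is a geometric series indexed by the number of packets passed over. The only fact about renewal processes that we use is Lemma \ref{L1}, whose proof takes a few lines.

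Other routes to such formulas are known. Inoue et al.\ \cite{3} expressed the AoI distribution through those of the delay and the peak AoI, and applied this to the continuous-time preemptive queue. Kosta et al.\ \cite{4} developed a discrete-time version, with a slot convention different from the one used here. Kesidis et al.\ \cite{5} analyzed preemptive and blocking bufferless systems by Palm inversion over cycles, and found decompositions of the AoI into independent terms. Recently, Cao \cite{6} characterized the slotted G/G/1/$C$ queue with blocking, which includes our non-preemptive model. For that model, equation (12) of \cite{6} reduces to the last factor of (\ref{E7}) below. These works cover many systems that we do not. Each first finds the statistics of a typical packet or cycle, and then converts them to a time average by an occupation or inversion formula. Our proofs work at a fixed slot throughout, and need no such conversion, no delivery rate, no peak AoI, and no balance equation.

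The ingredients of our argument have precedents. Lemma \ref{L1} is classical, as is the realization of geometric service by one coin toss per slot. Yates \cite{7} and Kaswan and Ulukus \cite{8} traced age backward through recurrence times in networks with renewal updating. Average AoI for general interarrival and service times was obtained by Soysal and Ulukus \cite{9} and, for the discrete-time preemptive queue, by Tripathi et al.\ \cite{10}. The stopped sum (\ref{E4}) is closely related to the one-step recursion for the age at generation instants used in \cite{10}. The PGF formulas themselves are those of \cite{1}, and the contribution here is their derivation.

Section \ref{sec2} fixes the model and notation. Sections \ref{sec3} and \ref{sec4} prove the preemptive and the non-preemptive formula. Section \ref{sec5} reads off the average AoI and some special cases, and Section \ref{sec6} concludes.

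\section{System Model and Problem Formulation}\label{sec2}

We use the model of \cite{1}. Packets are generated at the beginning of a slot and delivered at the end of a slot. Interarrival times are i.i.d.\ copies of $Y$, and service times are i.i.d.\ copies of $S$, independent of the arrivals. Both take values in $\{1,2,\dots\}$, and $\mathbb E[Y]<\infty$. There is one server and no buffer. In the \emph{preemptive} case, every new packet enters service at once and displaces any packet being served. In the \emph{non-preemptive} case, a new packet is admitted if the server is empty and is discarded otherwise.

A packet generated in slot $u$ has age $t-u+1$ at the end of slot $t$. If it enters service and is not displaced, it is delivered at the end of slot $u+S-1$. The AoI at the end of a slot is the age of the newest packet delivered in or before that slot.

As in \cite{1}, the system is in steady state. That is, the slots are indexed by $\mathbb Z$, the packets form a doubly infinite sequence, and the law of the system is invariant under time shifts. Given that a packet is generated in a particular slot, the subsequent interarrival times are independent copies of $Y$. The Markov chains of \cite{1}, started from a stationary distribution and extended to negative times, describe exactly this situation. Periodic $Y$ is allowed. The \emph{stationary AoI} is the AoI at the end of slot $0$, and we seek its PGF.

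Following \cite{1}, we write $P_{\mathcal E}$ for the probability of an event $\mathcal E$, and $Y(z)$, $S(z)$ for the PGFs of $Y$, $S$. We also write $\mathbb E[X;\mathcal E]=\mathbb E[X\mathbf 1_{\mathcal E}]$. Throughout, $|z|\leq1$, and the quotient $(1-Y(z))/(1-z)=\sum_{n\geq0}z^nP_{Y>n}$ takes the value $\mathbb E[Y]$ at $z=1$.

\section{Discrete AoI of the G/G/1/1 Queue: Preemptive Case}\label{sec3}

Fix a slot $t$, and number the packets generated in or before it as $0,1,2,\dots$, from newest to oldest. These packets cut the past into \emph{blocks}. Block $0$ runs from the generation slot of packet $0$ through slot $t$. For $k\geq1$, block $k$ runs from the generation slot of packet $k$ up to, but not including, that of packet $k-1$. Let $Y_k$ be the number of slots in block $k$. At the end of slot $t$, packet $k$ then has age $Y_0+\cdots+Y_k$.

\begin{Lemma}\label{L1}
For every fixed $t$, the lengths $Y_0,Y_1,\dots$ are independent. Each $Y_k$ with $k\geq1$ is distributed as $Y$, and
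\begin{equation}\label{E1}
\Pr\{Y_0=n\}=\frac{P_{Y>n-1}}{\mathbb E[Y]}\quad(n\geq1),\qquad\text{so that}\qquad
\mathbb E[z^{Y_0}]=\frac{z[1-Y(z)]}{\mathbb E[Y](1-z)}.
\end{equation}
\end{Lemma}

\begin{IEEEproof}
By stationarity, a packet is generated in each slot with the same probability $\lambda$. The event $\{Y_0=n_0,\dots,Y_k=n_k\}$ says that a packet is generated in slot $t+1-(n_0+\cdots+n_k)$, that the next $k$ interarrival times are $n_k,\dots,n_1$, and that the following one is at least $n_0$. Hence
\begin{equation}\label{E2}
\Pr\{Y_0=n_0,\dots,Y_k=n_k\}=\lambda P_{Y>n_0-1}P_{Y=n_1}\cdots P_{Y=n_k}.
\end{equation}
Taking $k=0$ and summing over $n_0$ gives $\lambda\mathbb E[Y]=1$.
\end{IEEEproof}

\begin{Theorem}[{\cite[Theorem 1]{1}}]\label{T1}
Suppose that $\mathbb E[Y]<\infty$ and $P_{S\leq Y}>0$. The stationary AoI $\Delta_{G/G}^P$ of the preemptive G/G/1/1 queue has PGF
\begin{equation}\label{E3}
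H_{G/G}^P(z)=\frac{1}{\mathbb E[Y]}\sum_{n\geq1}z^nP_{Y>n-1}P_{S\leq n}
+\frac{\left(\sum_{n\geq1}z^nP_{Y>n-1}P_{S>n}\right)\left(\sum_{n\geq1}z^nP_{Y=n}P_{S\leq n}\right)}
{\mathbb E[Y]\left(1-\sum_{n\geq1}z^nP_{Y=n}P_{S>n}\right)}.
\end{equation}
\end{Theorem}

\begin{IEEEproof}
Take $t=0$, and let $S_k$ be the service time of packet $k$. Up to the end of slot $0$, the server is available to packet $k$ exactly during block $k$. This packet has therefore been delivered if and only if $S_k\leq Y_k$, and so
\begin{equation}\label{E4}
\Delta_{G/G}^P=Y_0+\cdots+Y_K,\qquad K=\min\{k\geq0:S_k\leq Y_k\}.
\end{equation}
By Lemma \ref{L1}, the pairs $(Y_k,S_k)$ are independent, and those with $k\geq1$ are distributed as $(Y,S)$. Since $P_{S\leq Y}>0$, the index $K$ is finite almost surely. Splitting according to its value gives
\begin{equation}\label{E5}
H_{G/G}^P(z)=\mathbb E[z^{Y_0};S_0\leq Y_0]
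+\sum_{k\geq1}\mathbb E[z^{Y_0};S_0>Y_0]\,\big(\mathbb E[z^Y;S>Y]\big)^{k-1}\,\mathbb E[z^Y;S\leq Y].
\end{equation}
The ratio of this geometric series has modulus at most $P_{S>Y}<1$. Summing the series and inserting the law (\ref{E1}) of $Y_0$ gives (\ref{E3}).
\end{IEEEproof}

The two terms of (\ref{E3}) come from $K=0$ and $K\geq1$, that is, from an idle and a busy server. They are the functions $h_1$ and $h_2$ of \cite[Lemma 1]{1}. The condition $P_{S\leq Y}>0$ is implicit in \cite{1}: without it no packet is ever delivered, and there is no finite stationary AoI.

\section{Discrete AoI of the G/Geo/1/1 Queue: Non-preemptive Case}\label{sec4}

Now let $P_{S=j}=\gamma q^{j-1}$ for $j\geq1$, where $0<\gamma\leq1$ and $q=1-\gamma$. Such a service ends in each slot with probability $\gamma$, independently of the past. We may therefore toss a coin in every slot, independently of the arrivals and of the other coins, and call the slot \emph{good} with probability $\gamma$. The packet in service, if there is one, is delivered at the end of a slot exactly when that slot is good. In particular, the server is empty at the end of every good slot.

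\begin{Lemma}\label{L2}
In the non-preemptive system, with packets and blocks numbered backward from any slot, packet $k$ is admitted if and only if block $k+1$ contains a good slot.
\end{Lemma}

\begin{IEEEproof}
Just after packet $k+1$ is generated the server is busy, whether or not that packet was admitted. The next arrival is packet $k$. It finds the server empty exactly when one of the intervening slots, which form block $k+1$, is good.
\end{IEEEproof}

\begin{Theorem}[{\cite[Theorem 2]{1}}]\label{T2}
Suppose that $\mathbb E[Y]<\infty$ and $0<\gamma\leq1$. The stationary AoI $\Delta_{G/Geo}$ of the non-preemptive G/Geo/1/1 queue has PGF
\begin{equation}\label{E7}
H_{G/Geo}(z)=\frac{\gamma}{1-qz}\cdot\frac{z[1-Y(z)]}{\mathbb E[Y](1-z)}\cdot\frac{1-Y(q)}{1-Y(qz)},\qquad q=1-\gamma.
\end{equation}
\end{Theorem}

\begin{IEEEproof}
Let $-D$ be the last good slot in or before slot $0$, so that $\Pr\{D=d\}=\gamma q^d$ for $d\geq0$. Number the packets and blocks backward from slot $-D$. Every packet admitted in or before that slot has been delivered by its end, and nothing is delivered in the remaining $D$ slots. By Lemma \ref{L2},
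\begin{equation}\label{E8}
\Delta_{G/Geo}=D+Y_0+(Y_1+\cdots+Y_N),\qquad N=\min\{k\geq0:\text{block $k+1$ contains a good slot}\}.
\end{equation}

Condition on $D=d$. This event involves only the coins of slots $-d,\dots,0$. Hence Lemma \ref{L1} applies with $t=-d$, and the coins in blocks $1,2,\dots$, which all precede slot $-d$, keep their law. These blocks are disjoint, and a block of length $n$ has no good slot with probability $q^n$. The event $N=k$ says that blocks $1,\dots,k$ have no good slot and block $k+1$ has one. Therefore
\begin{align}
\mathbb E[z^{\Delta_{G/Geo}};N=k\mid D=d]
&=z^d\,\mathbb E\big[z^{Y_0}(qz)^{Y_1}\cdots(qz)^{Y_k}(1-q^{Y_{k+1}})\big]\notag\\
&=z^d\,\mathbb E[z^{Y_0}]\,Y(qz)^k\,[1-Y(q)].\label{E9}
\end{align}
Here $|Y(qz)|\leq Y(q)<1$. At $z=1$ the terms (\ref{E9}) sum over $k\geq0$ to $1$, so $N$ is finite almost surely. Multiplying (\ref{E9}) by $\gamma q^d$, summing over $d,k\geq0$, and using (\ref{E1}) gives (\ref{E7}).
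\end{IEEEproof}

\section{Average AoI and Special Cases}\label{sec5}

The representations (\ref{E4}) and (\ref{E8}) also give the average AoI, denoted by $\overline\Delta$. By (\ref{E1}),
\begin{equation}\label{E10}
\mathbb E[Y_0]=\frac{1}{\mathbb E[Y]}\sum_{n\geq1}nP_{Y>n-1}=\frac{\mathbb E[Y(Y+1)]}{2\mathbb E[Y]}.
\end{equation}
If $\mathbb E[Y^2]=\infty$, the formulas below that contain this moment hold with both sides infinite. Formula (\ref{E11}) is the discrete-time mean of \cite{10}. Formulas (\ref{E12}), (\ref{E13}), and (\ref{E15}) are Corollaries 1 and 2 of \cite{1}.

\begin{Corollary}\label{C1}
Under the assumptions of Theorem \ref{T1},
\begin{equation}\label{E11}
\overline\Delta_{G/G}^P=\frac{\mathbb E[Y(Y+1)]}{2\mathbb E[Y]}+\frac{\mathbb E[\min(Y,S-1)]}{P_{S\leq Y}}.
\end{equation}
If $Y$ is geometric with parameter $0<p<1$, then
\begin{equation}\label{E12}
H_{Ber/G}^P(z)=\frac{pS((1-p)z)}{(1-p)(1-z)+pS((1-p)z)},\qquad
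\overline\Delta_{Ber/G}^P=\frac{1-p}{pS(1-p)}.
\end{equation}
If instead $S$ is geometric with parameter $0<\gamma\leq1$, then
\begin{equation}\label{E13}
H_{G/Geo}^P(z)=\frac{\gamma}{1-qz}\cdot\frac{z[1-Y(z)]}{\mathbb E[Y](1-z)},\qquad
\overline\Delta_{G/Geo}^P=\frac{q}{\gamma}+\frac{\mathbb E[Y(Y+1)]}{2\mathbb E[Y]}.
\end{equation}
\end{Corollary}

\begin{IEEEproof}
For $k\geq1$, the event $\{K\geq k\}$ in (\ref{E4}) is independent of $Y_k$ and has probability $P_{S_0>Y_0}(P_{S>Y})^{k-1}$. Thus
\[
\overline\Delta_{G/G}^P=\mathbb E[Y_0]+\sum_{k\geq1}\mathbb E[Y_k;K\geq k]=\mathbb E[Y_0]+\frac{\mathbb E[Y]P_{S_0>Y_0}}{P_{S\leq Y}}.
\]
By (\ref{E1}), the last numerator is $\sum_{n\geq1}P_{Y>n-1}P_{S>n}=\mathbb E[\min(Y,S-1)]$. This proves (\ref{E11}).

If $Y$ is geometric, (\ref{E1}) shows that $Y_0$ is distributed as $Y$. With $b=\mathbb E[z^Y;S\leq Y]$, equation (\ref{E5}) then reduces to $H_{Ber/G}^P(z)=b/(1-Y(z)+b)$. Here
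\[
1-Y(z)=\frac{1-z}{1-(1-p)z},\qquad
b=\mathbb E\Big[\sum_{n\geq S}p(1-p)^{n-1}z^n\Big]=\frac{pS((1-p)z)}{(1-p)[1-(1-p)z]}.
\]
This gives the PGF in (\ref{E12}). The mean is the limit of $(1-H_{Ber/G}^P(z))/(1-z)$ as $z\uparrow1$.

If $S$ is geometric, run the preemptive system with the coins of Section \ref{sec4}, and number the packets backward from slot $-D$. Packet $0$ enters service and has been delivered by the end of that slot, and nothing is delivered in the remaining $D$ slots. Hence
\begin{equation}\label{E14}
\Delta_{G/Geo}^P=D+Y_0.
\end{equation}
Given $D=d$, the length $Y_0$ has the law (\ref{E1}) for every $d$. The two terms are thus independent, and (\ref{E13}) follows.
\end{IEEEproof}

\begin{Corollary}\label{C2}
Under the assumptions of Theorem \ref{T2}, run the preemptive and non-preemptive systems with the same arrivals and coins. Then $\Delta_{G/Geo}=\Delta_{G/Geo}^P+M$, where $M\geq0$ is independent of $\Delta_{G/Geo}^P$ and has PGF $[1-Y(q)]/[1-Y(qz)]$. In particular,
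\begin{equation}\label{E15}
\overline\Delta_{G/Geo}=\frac{1}{\gamma}+\frac{\mathbb E[Y(Y-1)]}{2\mathbb E[Y]}+\frac{qY'(q)}{1-Y(q)}.
\end{equation}
\end{Corollary}

\begin{IEEEproof}
Comparing (\ref{E8}) with (\ref{E14}) gives $M=Y_1+\cdots+Y_N$. Given $D=d$, this is a function of the lengths and coins of blocks $1,2,\dots$, so it is independent of $Y_0$. By the calculation in (\ref{E9}), it has the stated PGF for every $d$. Hence $M$ is independent of $(D,Y_0)$, and $\mathbb E[M]=qY'(q)/[1-Y(q)]$. Adding the mean in (\ref{E13}) gives (\ref{E15}).
\end{IEEEproof}

\section{Conclusion}\label{sec6}

We have proved the two PGF formulas of \cite{1} by writing the stationary AoI directly in terms of past arrivals and services. With preemption, one goes back to the first packet whose service time fits in its block. Without preemption and with geometric service, one goes back to the last good slot, and from there to the newest admitted packet. In both cases, independence of the blocks turns the PGF into a geometric series. The argument also explains the three factors of the non-preemptive formula. They correspond to the time since the last good slot, the age of the newest packet at that slot, and the extra age caused by blocking.

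\begin{thebibliography}{10}

\bibitem{1}
J.~Zhang, H.~Xu, D.~Cao, Y.~Xu, M.~Chen, and C.~Lin, ``On discrete age of information of status updating system with general packet arrival processes,'' arXiv:2601.09302, 2026.

\bibitem{2}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.

\bibitem{3}
Y.~Inoue, H.~Masuyama, T.~Takine, and T.~Tanaka, ``A general formula for the stationary distribution of the age of information and its application to single-server queues,'' arXiv:1804.06139, 2018.

\bibitem{4}
A.~Kosta, N.~Pappas, A.~Ephremides, and V.~Angelakis, ``The age of information in a discrete time queue: Stationary distribution and non-linear age mean analysis,'' arXiv:2002.08798, 2020.

\bibitem{5}
G.~Kesidis, T.~Konstantopoulos, and M.~A. Zazanis, ``The distribution of age-of-information performance measures for message processing systems,'' arXiv:1904.05924, 2019.

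\bibitem{6}
D.~Cao, ``A recursive characterization of age of information in G/G/1/C queues,'' arXiv:2612.28057, 2026.

\bibitem{7}
R.~D. Yates, ``The age of information in networks: Moments, distributions, and sampling,'' arXiv:1806.03487, 2018.

\bibitem{8}
P.~Kaswan and S.~Ulukus, ``Age of information with non-Poisson updates in cache-updating networks,'' arXiv:2301.13830, 2023.

\bibitem{9}
A.~Soysal and S.~Ulukus, ``Age of information in G/G/1/1 systems: Age expressions, bounds, special cases, and optimization,'' arXiv:1905.13743, 2019.

\bibitem{10}
V.~Tripathi, R.~Talak, and E.~Modiano, ``Age of information for discrete time queues,'' arXiv:1901.10463, 2019.

\end{thebibliography}

\end{document}
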